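# Well-Conditioned Observable Dynamics for Bidirectional Networks of Agents under Node Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural design guarantees that some weights make a network observable. It does not guarantee that the state can be recovered from imprecise data. This paper closes that gap for networks with two-way links, self-loops, and one complex state per agent. For every connected network of $N$ agents, a randomized polynomial time algorithm produces one constant weight matrix with the following property. After any known set of $k$ agents fails, the initial state of each surviving component can be recovered from $N^{O(1)}$ samples of any one of its agents, with error amplification $N^{O(k+1)}$. The same weights serve every $k$, and $O((k+1)\log N)$ guard bits suffice. In the worst case, exponential dependence on $k$ is necessary, and real weights do not suffice. For one-way links, polynomial conditioning is proved in the absence of failures.

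**Index Terms:** distributed networks, structural systems, observability, condition number, node failures, eigenvector delocalization

## I. Introduction

A fusion center often has to infer the state of many cooperating agents while probing only a few. One example is a leader that monitors a planar formation of robots, each of which senses its neighbors and adjusts its position. Another is a station that reconstructs a field from a few of the sensors measuring it. The agents are modeled by

$$x(t+1)=Ax(t),\qquad y(t)=\big(x_o(t)\big)_{o\in\mathcal O},\tag{1}$$

where $A$ respects the network and $\mathcal O$ is the set of probed agents.

Kruzick, Pequito, Kar, Moura, and Aguiar [1] study the cheapest such network that stays structurally observable when any $k$ agents fail. They point out that real or complex weights for the chosen structure may give a badly conditioned observability matrix, and they turn to finite fields, following [2]. A sensed position, however, is not an element of a finite field. This leaves a basic question. Can a structurally robust network be given one set of weights under which every failure pattern leaves the state numerically recoverable?

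This paper answers yes for every topology with two-way links, using complex weights and a horizon polynomial in $N$.

**Remark 1.** As in [1], self-loops are available, and failures occur before the run and are known to the center. Surviving agents never change their weights. A complex state is a pair of real numbers, such as a position in the plane.

Much quantitative work points in the opposite direction. Ill-conditioning with few inputs or outputs is documented in [3]. For symmetric matrices with spectral radius bounded away from one and boundedly many probes, the smallest Gramian eigenvalue is exponentially small [4]. Further obstructions from eigenvalue clustering appear in [5]. Well-conditioned weights have been designed for special topologies [6] and sought by numerical optimization [7].

The closest results come from inverse eigenvalue theory. Duarte [8] realizes arbitrary strictly interlacing spectra for a tree and for the tree minus one node. This can be used to treat one prescribed probe with no failures. Monfared and Shader [9] show that every connected graph carries a symmetric matrix whose eigenvectors have no zero entry. The present result bounds all these entries from below, simultaneously after every deletion of nodes. I know of no earlier conditioning guarantee for arbitrary graphs under even one failure.

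Section II collects background. Section III describes the network and defines conditioning. Section IV gives the algorithm, its proof of correctness, and its consequences and limits. Section V concludes.

## II. Background Concepts

Throughout, $N\ge2$ and norms are Euclidean. The letter $C$ denotes positive absolute constants that may change from line to line. The principal submatrix of $M$ on a node set $S$ is $M_S$.

### A. Graph Theory Concepts

In a rooted tree $\mathcal T$, let $\bar v$ be the parent of $v$, let $\mathcal T_v$ be the **full subtree** formed by $v$ and its descendants, and put $n_v=|\mathcal T_v|$. At each non-leaf node, one child with largest subtree is **heavy** and the others are **light**. Following heavy children partitions the tree into **heavy paths**, each ending at a leaf. A path from the root meets at most $1+\log_2|\mathcal T|$ heavy paths [10].

In a **depth-first tree** of a connected undirected graph $\mathcal G$, every link of $\mathcal G$ joins a node to one of its ancestors. For a node set $U$, call the components of $\mathcal T-U$ **pieces**. The next observation is familiar from connectivity data structures [11].

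**Lemma 1 (Few Pieces).** *Let $\mathcal T$ be a depth-first tree, let $|U|=k$, and let $v,o$ be connected in $\mathcal G-U$. There are distinct pieces $B_0,\dots,B_m$ with $m\le2k$, and nodes $v_j,v_j'\in B_j$, such that $v_0=v$, $v_m'=o$, and each $\{v'_{j-1},v_j\}$ is a non-tree link.*

**Proof.** Take a simple path in the adjacency graph of the pieces. At most $k$ pieces contain the parent of a node of $U$. The others are disjoint full subtrees, so no two of them are adjacent. ∎

### B. Spectral and Probabilistic Concepts

The following standard facts are used, with $M$ real symmetric.

- **(F1)** By the Schur complement formula, $(\omega-M)^{-1}_{vv}=1/(a-M_{vv})$, where $a$ does not depend on $M_{vv}$.
- **(F2)** If the graph of $M$ is a forest containing a $v$–$o$ path, then $\operatorname{adj}(\omega-M)_{vo}$ is the product of the entries of $M$ along the path, times the determinant of $\omega-M$ on the nodes off the path.
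- **(F3)** Deleting one node interlaces the eigenvalues.
- **(F4)** For any square $X$ with singular values $s_j$, $|\det(I+X)|\le\prod_j(1+s_j)$.

**Theorem 1 (Spectral Averaging [12, Ch. 11]).** *For real symmetric $M$ and Borel $F:\mathbb R\to[0,\infty]$,*
$$\int_{\mathbb R}F(M+s\,e_ve_v^{\mathsf T})_{vv}\,ds=\int_{\mathbb R}F(\omega)\,d\omega .$$

**Lemma 2 (Small Values).** *Let $P$ have degree at most two in each of $n$ independent variables, uniform on $[-1,1]$. If $a\ne0$ is a coefficient of $P$, then $\mathbb E|P|^{-1/4}\le C^n|a|^{-1/4}$.*

**Proof.** For $n=1$, factor $P$. Each root $r$ satisfies $\mathbb E|w-r|^{-1/2}\le C\max(1,|r|)^{-1/2}$. In modulus, each coefficient is at most twice the leading one times $\prod_r\max(1,|r|)$. Cauchy–Schwarz gives the claim. For general $n$, integrate one variable at a time. ∎

## III. Formal Network Description

A **bidirectional network** is an undirected graph $\mathcal G$ on a set $V$ of agents. A complex matrix $A$ **respects** $\mathcal G$ if $A_{uv}=0$ for distinct nonadjacent $u,v$. When a set $U$ fails, its rows and columns are deleted. The components of $\mathcal G-U$ then evolve independently, and only those containing a probe can be observed. Let $V(U)$ be the union of these components.

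The system (1) is **$\Gamma$-conditioned for $U$** if there is a horizon $1\le T\le\Gamma$ such that

$$\|A_{V(U)}^t\|\le\Gamma\quad(0\le t\le T),\qquad \sum_{t<T}\|y(t)\|^2\ge\Gamma^{-2}\|x(0)\|^2\tag{2}$$

for all initial states on $V(U)$. One number thus bounds the waiting time, the growth of internal signals, and the sensitivity of the reconstruction.

## IV. Network Design Problem

The problem is to find one $A$ for which $\Gamma$ is small for every $U$. Long paths must be almost free of disorder, since disorder localizes eigenvectors. Yet many side branches must not resonate at the same frequency, since each resonance blocks transmission. Algorithm 1 meets both demands by placing a few random changes of weight at random positions.

The algorithm uses

$$b=N^{-c_2},\qquad\eta=N^{-c_3},\qquad h=\eta/(2N^7),\qquad\gamma=N^{-c_4},$$

where the absolute integers $c_2,c_3,c_4$ are chosen sufficiently large, in this order. All random choices are independent.

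---

**Algorithm 1**

**Input:** A connected bidirectional network $\mathcal G$ with at most $N$ agents.

**Step 1:** Compute a depth-first tree $\mathcal T$ and its heavy paths. Give the root a dummy parent, at which all vectors are zero.

**Step 2:** For a light child $w$ whose parent lies on the heavy path starting at $u$, set $\varepsilon_w=(n_w/n_u)^{128}$. For every other node set $\varepsilon_w=1$.

**Step 3:** Set $\alpha_u=1$ if $u$ starts a heavy path. Otherwise let $\alpha_u$ be the largest $\varepsilon_w$ among the light siblings of $u$, or zero if there are none. For each $u$, draw $\xi_u,\zeta_u$ uniformly from $[0,1]$. Draw a node $\pi_u$ uniformly from the part of its heavy path running from $u$ to the leaf. Put
$$\sigma_v=\sum_{u:\pi_u=v}\alpha_u\xi_u,\qquad\tau_v=\sum_{u:\pi_u=v}\alpha_u\zeta_u .$$

**Step 4:** Starting from $p_{\rm root}=1$, set $q_v=e^{\sigma_v}p_v$, and $p_u=\varepsilon_ue^{\tau_v}q_v$ for each child $u$ of $v$. Put $d_v=q_v+\sum_{\bar u=v}p_u$ and $D=\operatorname{diag}(d_v)$.

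**Step 5:** Set $J=D^{-1/2}KD^{-1/2}$, where $K$ is the symmetric matrix with
$$f^{\mathsf T}Kf=\sum_v\frac{(p_vf_{\bar v}+q_vf_v)^2}{p_v+q_v}.$$

**Step 6:** Draw $\beta_v$ uniformly from $[-b,b]$ and set $H^0=J+\operatorname{diag}(\beta_vq_v/d_v)$. Obtain the real symmetric matrix $H$ from $H^0$ by giving each non-tree link $e$ a weight $w_e$ uniform on $[-h,h]$.

**Output:** $A=I+\mathrm i\gamma H$ and $T=\gamma^{-2}$.

---

**Theorem 2 (Main Result).** *There is an absolute constant $c$ with the following property. For every connected bidirectional network with at most $N$ agents, Algorithm 1 returns a matrix $A$ respecting the network and a horizon $T\le N^c$. With probability at least $1-1/N$, the following hold simultaneously for every $U\subset V$, every component $W$ of $\mathcal G-U$, and every $o\in W$, where $k=|U|$.*

1. *For all $x\in\mathbb C^W$ and $0\le t\le T$, $\ \|x\|\le\|A_W^tx\|\le2\|x\|$.*
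2. *For all $x\in\mathbb C^W$,*
$$\Big(\sum_{t<T}|(A_W^tx)_o|^2\Big)^{1/2}\ge N^{-c(k+1)}\|x\|.$$
3. *Every unit eigenvector $\psi$ of $H_W$ has $|\psi(o)|\ge N^{-c(k+1)}$.*

The proof first shows that a wave of any fixed frequency crosses the pieces with only polynomial loss per piece and per failure. It then joins the pieces, passes from fixed frequencies to eigenvalues, and builds a filter. Fractional moments of resolvents were introduced in [13] to prove localization. Here they are also applied to reciprocals of resolvent entries. The wave description adapts the classical correspondence between discrete and metric graphs [14].

### A. Waves on the Tree

Let $\mathcal P$ be a heavy path starting at $u$. The light children $w$ of its nodes satisfy $n_w\le n_u/2$ and $\sum n_w\le n_u$. Therefore

$$\sum_w\varepsilon_w^{1/8}\le2^{-15},\qquad\sum_{v\in\mathcal P}\sigma_v\le2,\qquad\sum_{v\in\mathcal P}\sigma_v^{1/2}\le2,\tag{3}$$

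and the bounds for $\sigma$ also hold for $\tau$. Along a path from the root, the size ratios in Step 2 telescope. Hence, on every such path,

$$\prod_v e^{\sigma_v+\tau_v}/\varepsilon_v\le N^C.\tag{4}$$

In particular, all $p_v,q_v,d_v$ lie in $[N^{-C},N^C]$.

**Lemma 3 (Spectral Margin).** *The spectrum of $J$ lies in $[N^{-c_1},1-N^{-c_1}]$ for an absolute constant $c_1$.*

**Proof.** Direct calculation gives
$$f^{\mathsf T}(D-K)f=\sum_v\frac{p_vq_v}{p_v+q_v}(f_v-f_{\bar v})^2.$$
Summing differences from the dummy node gives $\max_v|f_v|^2\le N^Cf^{\mathsf T}(D-K)f$. Iterating
$$f_v=-e^{-\sigma_v}f_{\bar v}+(p_vf_{\bar v}+q_vf_v)/q_v$$
gives $\max_v|f_v|^2\le N^Cf^{\mathsf T}Kf$. Finally, $f^{\mathsf T}Df\le N^C\max_v|f_v|^2$. ∎

Choose $\eta\le b\le2^{-17}N^{-2c_1-2}$. Every principal submatrix of $H$ or $H^0$ then has its spectrum in
$$\Omega=[\tfrac12N^{-c_1},\,1-\tfrac12N^{-c_1}].$$

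Through Lemma 7, fix $\omega=\cos^2\theta\in\Omega$ with $0<\theta<\pi/2$. All constants are independent of $\omega$. Almost surely, $\omega$ is not an eigenvalue of any of these submatrices. Put

$$\nu=\sin\theta\cos\theta,\qquad\vartheta=\min(\theta,\tfrac\pi2-\theta),\qquad\hat\beta_v=\beta_v/\nu .$$

Then $\nu\ge\frac12N^{-c_1}$ and $|\hat\beta_v|\le2^{-15}\vartheta/N^2$.

Since $d_v/q_v\le16$, the entry $H_{vv}$ has density at most $8/b$ given all variables except $\beta_v$. By (F1), for every principal submatrix $M$ of $H$ or $H^0$ containing $v$,

$$\mathbb E_{\beta_v}\big|(\omega-M)^{-1}_{vv}\big|^{1/2}\le Cb^{-1/2}.\tag{5}$$

Cut each tree link $\{\bar v,v\}$, including the dummy link, at its midpoint. Give the upper half **conductance** $p_v$ and the lower half conductance $q_v$. Extend a real vector $f$ to the midpoint by the value
$$\frac{p_vf_{\bar v}+q_vf_v}{(p_v+q_v)\cos\theta}.$$

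Suppose a half link is traversed from an end with value $a$ to an end with value $a'$. Its **wave vectors** $(f,g)$ at the start and at the finish are
$$\Big(a,\frac{a'-a\cos\theta}{\sin\theta}\Big),\qquad\Big(a',\frac{a'\cos\theta-a}{\sin\theta}\Big).$$
The coordinate $g$ is the **slope**, and it changes sign when the direction is reversed. Substitution verifies three rules.

- **(W1)** Along a half link, the wave vector rotates by $-\theta$.
- **(W2)** At a midpoint, conductance times slope is continuous.
- **(W3)** At a node, $\big((\omega-H^0)D^{1/2}f\big)_v=-\nu d_v^{-1/2}r_v$, where
$$r_v=q_v\hat\beta_vf_v+\sum_ec_eg_e .$$
The sum is over the half links at $v$, with conductances $c_e$ and slopes $g_e$ directed away from $v$.

For a node $u$, solve $r_v=0$ for all $v\in\mathcal T_u$ with boundary value $f_{\bar u}=1$. Let $Y_u$ be the resulting downward slope at the top of the link $\{\bar u,u\}$, and put $Z_u=1/Y_u$. A large $|Y_u|$ is a resonance of the subtree.

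The variable $Y_u$ depends only on choices indexed by nodes of the heavy paths that end in $\mathcal T_u$. Consequently, the variables $Y_u$ of disjoint full subtrees are independent.

**Lemma 4 (Resonances Are Rare).** *There is an absolute constant $K_0$ such that, for every non-root $u$ with $\alpha_u>0$ and every interval $\mathcal I\subset[-1,1]$,*
$$\Pr(Z_u\in\mathcal I)\le K_0\big(|\mathcal I|/\alpha_u\big)^{1/3}.$$
*In particular, $\mathbb E|Y_u|^{1/4}\le C/\alpha_u$.*

**Proof.** The second statement follows from the first with $\mathcal I=[-1/s,1/s]$, $s\ge1$. For the first, use induction on $n_u$. Put $\delta=(|\mathcal I|/\alpha_u)^{2/3}$. By enlarging $K_0$, assume that $\delta$ is positive and below a small absolute constant. Then $|\mathcal I|\le\delta$.

Follow the heavy path from $u$ to its leaf, and let $\ell$ be the number of nodes visited. For each such node $v$, rules (W1)–(W3) apply these operations to the wave vector:

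1. rotate by $-\theta$;
2. $g\leftarrow e^{-\sigma_v}g$;
3. rotate by $-\theta$;
4. $g\leftarrow g-\hat\beta_vf$;
5. $g\leftarrow e^{-\tau_v}g$;
6. $g\leftarrow g-\varepsilon_wY_wf$, for each light child $w$ of $v$ in turn.

On the event $Z_u\in\mathcal I$, scale the trajectory to start at $(Z_u,1)$. It ends with $g=0$.

Each operation has determinant in $(0,1]$. Thus two trajectories starting at $(Z,1)$ and $(Z',1)$, with $Z,Z'\in\mathcal I$, satisfy

$$|fg'-f'g|\le|\mathcal I|\tag{6}$$

for as long as they undergo the same operations. If they differ in only one operation and both end with $g=0$, they are parallel immediately after that operation.

*Resonant children.* For a light child $w$ of a visited node, let $E_w$ be the event
$$Z_u\in\mathcal I,\qquad|Y_w|\ge1,\qquad|Y_wf_{\bar w}|\ge\varepsilon_w^{-3/4}.$$
Condition on all choices indexed outside $\mathcal T_w$. Suppose two values $Y_w,Y_w'$ both produce $E_w$. Applying (6) just before the operation for $w$ gives
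$$|\mathcal I|\ge\varepsilon_w|ff'|\,|Y_w-Y_w'|=\varepsilon_w|Y_wf|\,|Y'_wf'|\,|Z_w-Z'_w|\ge\varepsilon_w^{-1/2}|Z_w-Z_w'|.$$
So $Z_w$ lies in a subinterval of $[-1,1]$ of length at most $\varepsilon_w^{1/2}|\mathcal I|$. Since $\alpha_w=1$, induction and (3) give

$$\sum_w\Pr(E_w)\le K_0|\mathcal I|^{1/3}\sum_w\varepsilon_w^{1/6}\le\tfrac12K_0\sqrt\delta .\tag{7}$$

*Tame trajectories.* Call a trajectory tame if $Z_u\in\mathcal I$ and no $E_w$ occurs. Each light child then changes $g$ by at most $\varepsilon_w^{1/4}\max(1,|f|)$. A tame trajectory has three properties.

(a) Its norm stays in $[e^{-5},2]$. Indeed, the norm starts in $[1,\sqrt2]$. Operations 2 and 5 never increase it, and their factors have product at least $e^{-4}$. While the norm is at most 2, the changes from operations 4 and 6 total at most $2^{-13}$.

(b) The changes of angle $a_i$ caused by operations other than rotations satisfy $\sum|a_i|^{1/2}\le C$. Indeed, these changes are at most constant multiples of $\sigma_v$, $|\hat\beta_v|$, $\tau_v$, and $\varepsilon_w^{1/4}$, respectively.

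(c) Its existence implies $\ell\vartheta\ge1/C$. Indeed, up to an error $O(\vartheta)$, operations 1–3 together equal $\operatorname{diag}(1,e^{-\sigma_v})$ or $-\operatorname{diag}(e^{-\sigma_v},1)$. The final slope is zero, but its modulus is at least $e^{-4}-C\ell\vartheta-2^{-13}$.

*Effective random steps.* Let $E'$ be the event that $Z_u\in\mathcal I$ and $|fg|\ge\delta$ just before operation 2 at $\pi_u$. Condition on everything except $\xi_u$, and compare two values that produce $E'$. Let $\sigma,\sigma'$ be the corresponding values of $\sigma_{\pi_u}$. Parallelism after the operation means $e^{-\sigma'}fg'=e^{-\sigma}f'g$. Therefore
$$|\mathcal I|\ge|fg'-f'g|=2\sqrt{|fgf'g'|}\,\Big|\sinh\frac{\sigma-\sigma'}2\Big|\ge\delta\alpha_u|\xi_u-\xi_u'|.$$
Thus $\Pr(E')\le\sqrt\delta$. Varying $\zeta_u$ gives the same bound for the corresponding event $E''$ at operation 5.

*Ineffective positions.* Let $E$ be the remaining event: the trajectory is tame, and $|fg|<\delta$ before both operations 2 and 5 at $\pi_u$. On $E$, property (a) puts the angle within $C\delta$ of $\frac\pi2\mathbb Z$ before operation 2, after operation 2, and before operation 5. Operation 4 changes the angle by at most $\vartheta/2$. Hence $\vartheta\le C\delta$.

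Condition on everything except $(\pi_u,\xi_u,\zeta_u)$. Let $S$ be the set of positions $\pi_u$ at which some $(\xi_u,\zeta_u)$ produces $E$. If $S$ is nonempty, take as reference a trajectory that produces $E$ at the lowest position in $S$.

A trajectory producing $E$ at $v\in S$ undergoes the same operations as the reference through the first rotation at $v$. By (6) and (a), this rotation of the reference ends within $\Delta=C\delta$ of $\frac\pi2\mathbb Z$. Choose the constant so that also $\vartheta\le\Delta$. Since $\delta$ is small, $\Delta\le1/10$.

Let $\chi$ be the continuous $\frac\pi2$-periodic function that equals the identity on $[-2\Delta,2\Delta]$ and is linear on the rest of a period. Modulo $\pi/2$, all rotations add $\vartheta$ or all subtract it. In the second case replace $\chi$ by $-\chi$. Follow $\chi$ of the angle along the reference trajectory.

- Each of the $|S|$ rotations just identified increases it by $\vartheta$.
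- Each of the at most $2\ell$ other rotations decreases it by at most $C\Delta\vartheta$.
- Every other operation changes it by at most $\min(4\Delta,|a_i|)\le2\sqrt{\Delta|a_i|}$.

Since $|\chi|\le2\Delta$, property (b) gives $|S|\vartheta\le C\Delta\vartheta\ell+C\sqrt\Delta$. Property (c) then gives $|S|/\ell\le C\sqrt\delta$. Hence $\Pr(E)\le C\sqrt\delta$.

Adding the bounds for $E',E'',E$ to (7) yields $\Pr(Z_u\in\mathcal I)\le(K_0/2+C)\sqrt\delta$. The constant $C$ does not depend on $K_0$, so $K_0\ge2C$ closes the induction. ∎

**Lemma 5 (Crossing the Pieces).** *Let $|U|=k$, let $B_0,\dots,B_m$ be distinct pieces, and let $v_j,v_j'\in B_j$. Then*
$$\mathbb E\prod_{j=0}^m\big|(\omega-H^0_{B_j})^{-1}_{v_jv'_j}\big|^{-1/4}\le N^{C(m+k+1)}.$$

**Proof.** Consider one piece $B$ with nodes $v,v'$, and call the tree path between them the route. Define $f$ by $D^{1/2}f=(\omega-H^0_B)^{-1}e_{v'}$ on $B$, and by zero elsewhere. Then $r$ vanishes on $B\setminus\{v'\}$, and
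$$|(\omega-H^0_B)^{-1}_{vv'}|^{-1}\le N^C|r_{v'}/f_v|.$$

A side link is a tree link with exactly one end on the route. Call it exceptional if it leads to one of the following:

- the parent of the highest route node;
- a heavy child of $v$ or $v'$;
- a child whose full subtree meets $U$.

There are at most $3+k_B$ exceptional links, where $k_B$ counts the failed nodes with parent in $B$.

Every other side link leads to a full subtree $\mathcal T_u\subset B$, called ordinary. Its outward slope is $Y_uf_{\bar u}$.

For an exceptional link $e$ from a route node $s$ to a node $u$, one has $\sqrt{d_u}f_u=R_eH^0_{us}\sqrt{d_s}f_s$ when $u\in B$. Here $R_e$ is the $(u,u)$ entry of the resolvent of $H^0$ on the component of $B-s$ containing $u$. When $u\notin B$, one has $f_u=0$, and we set $R_e=0$. In either case the outward slope has modulus at most $N^C(1+|R_e|)|f_s|$.

Propagate the wave vector from $v$ to $v'$. Half links preserve its norm. Passing from conductance $a$ to conductance $a'$ at a midpoint multiplies the norm by at most $\max(1,a/a')$. At an interior route node $s$, write the side slopes as $t_ef_s$. By (W3), the norm is multiplied by at most
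$$\max(1,a/a')\Big(1+\frac{q_s|\hat\beta_s|+\sum_{\text{side }e}c_e|t_e|}{\max(a,a')}\Big).$$

By (4), the factors $\max(1,a/a')$ have product at most $N^C$. Except at the highest node, $\max(a,a')\ge q_s$. Also, $p_u/q_s\le8\varepsilon_u$ for each child $u$ of $s$. Applying (W3) at the highest node and at the two ends costs a further factor $N^C$. Thus

$$|(\omega-H^0_B)^{-1}_{vv'}|^{-1}\le N^C\prod_{\text{ordinary }u}(1+8\varepsilon_u|Y_u|)\prod_{\text{exceptional }e}N^C(1+|R_e|).\tag{8}$$

Multiply (8) over the pieces and take fourth roots. All side branches are disjoint. Hence the variable $\beta_u$ at the attachment node of an exceptional branch occurs in only one factor. Integrate these variables first, using (5). There are at most $3(m+1)+k$ exceptional factors, and each contributes at most $N^C$.

The ordinary factors are independent, and Lemma 4 applies to them as follows.

- A light $u$ contributes at most $1+C\varepsilon_u^{1/4}$. A route meets $O(\log N)$ heavy paths, so (3) bounds the product by $N^C$ per route.
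- A heavy $u$ has its parent in the interior of the route. It therefore has a light sibling $w$ on the route, and it contributes at most $C/\alpha_u\le C/\varepsilon_w$. A route has $O(\log N)$ light nodes, so (4) bounds this product by $N^C$ per route. ∎

### B. Joining the Pieces

For a real symmetric $M$ with eigenvalues $\mu_j$, measure the crowding of eigenvalues near $\omega$ by
$$\Lambda(M,\omega)=\frac{|\det(\omega+\mathrm i\eta-M)|}{|\det(\omega-M)|}=\prod_j\Big(1+\frac{\eta^2}{(\omega-\mu_j)^2}\Big)^{1/2}.$$

**Lemma 6 (Crowding).** *If $c_3$ is large enough, every principal submatrix $M$ of $H$ or $H^0$ satisfies $\mathbb E\,\Lambda(M,\omega)^{1/2}\le3$.*

**Proof.** Expand the numerator as $\sum_S(\mathrm i\eta)^{|S|}\det(\omega-M_{S^c})$. Deleting the nodes of $S$ one at a time writes $\det(\omega-M_{S^c})/\det(\omega-M)$ as a product of $|S|$ diagonal resolvent entries. No factor depends on the $\beta$ variables of previously deleted nodes. Integrate in the order of deletion and use (5). By subadditivity of the square root, the expectation is at most $(1+C\sqrt{\eta/b})^N\le3$. ∎

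Fix $U$ with $|U|=k$, and a component $W$ of $\mathcal G-U$. Call a random variable $X\ge0$ **controlled** if $\mathbb EX^s\le N^{C(k+1)}$ for some absolute constants $s,C>0$. By Hölder's inequality, fixed positive powers and products of boundedly many controlled variables are controlled.

**Lemma 7 (Crossing the Network).** *For $v,o\in W$, the variable $|(\omega-H_W)^{-1}_{vo}|^{-1}$ is controlled.*

**Proof.** Write the resolvent entry as $P(w)/Q(w)$, where
$$P(w)=\frac{\operatorname{adj}(\omega-H_W)_{vo}}{\det(\omega-H_W^0)}=\sum_\mu a_\mu w^\mu,\qquad Q(w)=\frac{\det(\omega-H_W)}{\det(\omega-H^0_W)}.$$
These are polynomials in the non-tree weights, of degree at most two in each. Their coefficients depend only on $H^0$.

*An upper bound.* Put $\Lambda=\Lambda(H^0_W,\omega)$ and $\rho_0=\eta/(2N^2)$. Let $\mu_j$ be the eigenvalues of $H_W^0$. For any complex matrix $X$ with $\|X\|\le\eta/N$, (F4) gives
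$$\big|\det\big(I-(\omega-H^0_W)^{-1}X\big)\big|\le\prod_j\Big(1+\frac{\eta}{N|\omega-\mu_j|}\Big)\le3\Lambda .$$
Allow complex weights with $|w_e|\le\rho_0$. Taking $X=H_W-H_W^0$ bounds $|Q|$ by $3\Lambda$. Adding $\rho_0e_oe_v^{\mathsf T}$ to $X$ bounds $|Q-\rho_0P|$ by $3\Lambda$. Cauchy's estimates now give

$$|Q|\le3\Lambda,\qquad|a_\mu|\le6\Lambda\rho_0^{-|\mu|-1}.\tag{9}$$

*One large coefficient.* Take the $m\le2k$ non-tree links of Lemma 1, and let $w^{\mu_0}$ be the product of their weights. Setting all other non-tree weights to zero leaves a forest. By (F2),
$$a_{\mu_0}=\prod_j(\omega-H^0_{B_j})^{-1}_{v_jv_j'}.$$
Put $\rho_1=\rho_0/N$ and $L=|a_{\mu_0}|\rho_1^m$. Lemma 5 shows that $1/L$ is controlled.

*Cancellation.* Condition on $H^0$, and choose $\mu$ to maximize $|a_\mu|\rho_1^{|\mu|}$. The maximum is at least $L$, so (9) gives
$$N^{|\mu|}\le\Xi:=6\Lambda/(\rho_0L).$$
By Lemma 6, $\Xi$ is controlled.

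Condition further on the weights outside the support of $\mu$. In the remaining variables, the coefficient of $w^\mu$ is $\sum_\kappa a_{\mu+\kappa}w^\kappa$, summed over $\kappa$ supported outside that support. Maximality gives $|a_{\mu+\kappa}|\le|a_\mu|\rho_1^{-|\kappa|}$. Moreover, $h/\rho_1=N^{-4}$, and there are at most $N^2/2$ variables. The terms with $\kappa\ne0$ therefore total at most $|a_\mu|/2$ in modulus. Lemma 2 yields
$$\mathbb E\big[|P|^{-1/4}\mid H^0\big]\le C^{|\mu|}\big(\tfrac12|a_\mu|h^{|\mu|}\big)^{-1/4}\le2L^{-1/4}(CN)^{|\mu|}\le2L^{-1/4}\Xi^{C}.$$
The right side is controlled. By conditional Jensen's inequality, so is $1/|P|$. By (9), so is $|Q/P|$. ∎

### C. Proof of the Main Result

*From fixed frequencies to eigenvalues.* Fix $U,W,o$. Let $(\lambda_j,\psi_j)$ be an orthonormal eigensystem of $H_W$, and put
$$\kappa_j=|\psi_j(o)|\prod_{l\ne j}\frac{|\lambda_j-\lambda_l|}{|\lambda_j-\lambda_l+\mathrm i\eta|}.$$
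We show that $\max_j1/\kappa_j$ is controlled.

For $v\in W$, solve $(\omega-H_W)f=0$ on $W\setminus\{v\}$ with $f_v=1$, and define
$$F_v(\omega)=\Lambda(H_{W\setminus\{v\}},\omega)/|f_o|.$$
Set $F_v=\infty$ on the spectrum of $H_{W\setminus\{v\}}$. The function $F_v$ does not depend on $\beta_v$. For fixed $\omega\in\Omega$, almost surely
$$f_o=(\omega-H_W)^{-1}_{ov}\big/(\omega-H_W)^{-1}_{vv}.$$
By (5) and Lemmas 6 and 7, $F_v(\omega)$ is controlled, uniformly in $\omega$. Theorem 1, applied conditionally on all variables except $\beta_v$, gives an absolute $s>0$ with

$$\mathbb E\sum_{v\in W}\sum_j\psi_j(v)^2F_v(\lambda_j)^s\le\frac8b\sum_{v\in W}\int_\Omega\mathbb EF_v(\omega)^s\,d\omega\le N^{C(k+1)}.\tag{10}$$

For each $j$, choose $v$ with $\psi_j(v)^2\ge1/N$. By (10), $F_v(\lambda_j)$ is almost surely finite, so the solution $f$ at $\lambda_j$ is $\psi_j/\psi_j(v)$. By (F3), the eigenvalues $\lambda_l$ with $l\ne j$ can be paired with the eigenvalues of $H_{W\setminus\{v\}}$ so that each partner is at least as close to $\lambda_j$. Hence $1/\kappa_j\le\sqrt N F_v(\lambda_j)$, and (10) proves the claim.

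Markov's inequality now gives an absolute $c'$ with
$$\Pr\big(\min_j\kappa_j<N^{-c'(k+1)}\big)\le N^{-3(k+1)}.$$
There are at most $N^{k+1}$ pairs $(U,o)$ with $|U|=k$, and $\sum_{k\ge0}N^{-2(k+1)}\le1/N$. With probability at least $1-1/N$, therefore,

$$\kappa_j\ge N^{-c'(k+1)}\quad\text{for all }U,\ o,\ j.\tag{11}$$

In particular, the eigenvalues are simple and assertion 3 holds. The constant $c'$ does not depend on $\gamma$.

*Bounded states.* The matrix $A_W$ is normal. Its eigenvalues $z_j=1+\mathrm i\gamma\lambda_j$ satisfy $1\le|z_j|^2\le1+\gamma^2$. Since $T=\gamma^{-2}$, assertion 1 follows.

*The filter.* Let $x=\sum_lx_l\psi_l$ be a unit vector, and choose $j$ with $|x_j|\ge N^{-1/2}$. The output is $y(t)=\sum_lx_l\psi_l(o)z_l^t$. Assume $\gamma\le\eta/4$, and put $\varrho=1+\gamma\eta/2$. Then all $|z_l|<\varrho$. Form the Blaschke product
$$\Phi(z)=\prod_{l\ne j}\frac{\varrho(z-z_l)}{\varrho^2-\overline{z_l}z}=\sum_{t\ge0}\phi_tz^t .$$
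It has modulus one on $|z|=\varrho$, so $\sum|\phi_t|^2\varrho^{2t}=1$. Furthermore,
$$|\varrho^2-\overline{z_l}z_j|^2=\varrho^2|z_j-z_l|^2+(\varrho^2-|z_j|^2)(\varrho^2-|z_l|^2)\le\varrho^2\gamma^2\big((\lambda_j-\lambda_l)^2+\eta^2\big).$$
It follows that
$$\Big|\sum_{t\ge0}\phi_ty(t)\Big|=|x_j\psi_j(o)\Phi(z_j)|\ge\kappa_j/\sqrt N .$$

For the tail, $|\phi_ty(t)|\le\varrho^{-t}(1+\gamma^2)^{t/2}\le e^{-\gamma\eta t/8}$. The terms with $t\ge T$ thus total at most $16(\gamma\eta)^{-1}e^{-\eta/(8\gamma)}$. For large $c_4$, this is at most $\frac12N^{-c'N-1/2}$. By (11) and $k+1\le N$, it is then at most $\kappa_j/(2\sqrt N)$. Cauchy–Schwarz gives
$$\Big(\sum_{t<T}|y(t)|^2\Big)^{1/2}\ge\frac{\kappa_j}{2\sqrt N},$$
which proves assertion 2. ∎

**Remark 2 (Word Length).** Suppose $\|x(0)\|\le1$, and each update and each sample carries an error of modulus at most $\delta$. Rounding the states and weights produces errors of this kind. By assertion 1, each sample changes by at most $3T\sqrt N\delta$. By assertion 2, least squares recovers the initial state within $N^{O(k+1)}\delta$. Accuracy $\epsilon$ under any $k$ failures therefore requires only $O((k+1)\log N+\log(1/\epsilon))$ bits per word.

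**Remark 3 (Cost).** Suppose links between agents are available in both directions at equal cost. Take any design that is structurally observable after every set of at most $k$ failures, and add the reverse of each link between agents. The cost at most doubles, and every surviving component contains a probe. Apply Theorem 2 to each component of the design, with the same $N$. The result is $N^{O(k+1)}$-conditioned for all these failure sets. Numerical robustness thus costs at most twice the structural optimum.

**Remark 4 (Controllability).** Since $A^{\mathsf T}=A$, assertion 2 also bounds the controllability Gramian. With the same weights, any one survivor can steer its component from zero to any unit state in $T$ steps, with energy $N^{O(k+1)}$.

### D. Limits of the Guarantee

**Theorem 3 (Lower Bounds).**

1. *For $r\ge1$ and $N\ge18r+3$, there is a connected bidirectional network with $N$ agents and two probes with the following property. Any complex weights that are $\Gamma$-conditioned for every set of at most $14r+2$ failures have $\Gamma\ge2^{(r-2)/9}$.*
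2. *On the star with $N$ agents, probed at its center, any real weights that are $\Gamma$-conditioned without failures have $\log\Gamma=\Omega(\sqrt N)$.*

**Proof.** *Part 1.* Take nodes $h_0,\dots,h_{2r}$. For each $i=1,\dots,2r$, add a cell of eight middle nodes, each adjacent to $h_{i-1}$ and $h_i$. Attach one probed leaf to $h_0$ and another to $h_{2r}$. Put any remaining nodes on a path attached to $h_r$, and include its first node in every failure set below.

The gain of a middle node is the product of its two weights in the direction of the nearer probe. Let $a_i$ be the least modulus of a gain in cell $i$. Split the gains by the signs of their real or imaginary parts. Some nonempty subset then has a sum of modulus at least one quarter of the sum of all eight moduli, hence at least $2a_i$.

Fail the right probe. In each cell $i>r$, keep only such a subset. In each cell $i\le r$, keep only a node of least gain. Write $A$ for the matrix on the probed component. This component begins with a path $u_0,\dots,u_{2r+1}$ from the left probe to $h_r$. Observability forces every $A_{u_ju_{j+1}}$ to be nonzero.

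First, $a=A_{u_{2r}u_{2r+1}}$ satisfies $|a|\ge1/(4\Gamma^5)$. Otherwise, set this entry to zero to obtain $A'$. Telescoping and induction on $t\le T$ give $\|A'^t\|\le2\Gamma$ and $\|A^t-A'^t\|\le2\Gamma^3|a|$. The state $e_{h_r}$ has zero output under $A'$, which contradicts (2).

The three-term recurrence along the path gives a polynomial $P$ of degree $2r$ with $e_{u_0}^{\mathsf T}P(A)=e_{u_{2r}}^{\mathsf T}$. Its leading coefficient has modulus
$$\prod_{j<2r}|A_{u_ju_{j+1}}|^{-1}=\frac{|a|}{|A_{u_0u_1}|\prod_{i\le r}a_i}\ge\frac1{4\Gamma^6\prod_{i\le r}a_i}.$$

By (2), also $e_{u_{2r}}^{\mathsf T}=e_{u_0}^{\mathsf T}Q(A)$ for some polynomial $Q$ of degree less than $T$ whose coefficient vector has norm at most $\Gamma$. Every row $e_{u_0}^{\mathsf T}A^t$ annihilates $P(A)-Q(A)$. Observability gives $P(A)=Q(A)$, so $\|P(A)\|\le\Gamma^3$.

The nodes $h_r$ and $h_{2r}$ are at distance $2r$. Only the leading term of $P$ therefore contributes to $P(A)_{h_{2r}h_r}$. Hence
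$$2^r\prod_{i>r}a_i\le4\Gamma^9\prod_{i\le r}a_i .$$
The mirror argument gives the same inequality with the two products exchanged, and both products are nonzero. Multiplying the inequalities yields $2^r\le4\Gamma^9$.

*Part 2.* Let $o$ be the center, and let $\lambda_i=A_{ii}\in[-\Gamma,\Gamma]$ for the leaves $i$. Observability requires $N\le T\le\Gamma$. Put $\varrho_0=(2\Gamma)^{1/T}$. Choose $\varrho\in[\varrho_0,\varrho_0(1+1/T)]$ at distance at least $1/(2NT)$ from every $|\lambda_i|$. Since $\|A^t\|\le\Gamma^{1+t/T}$ for all $t$, the resolvent has norm at most $2\Gamma^2$ on the circle $|z|=\varrho$.

The $\lambda_i$ can be covered by $O(\log\Gamma)$ real intervals, each with radius at most half the distance from its center to the circle. One interval, centered at $\lambda_*$, contains $n\ge N/(C\log\Gamma)$ of them. Choose a unit vector $x$ on these $n$ leaves with
$$\sum_iA_{oi}x_i(\lambda_i-\lambda_*)^j=0\qquad(0\le j<n-1).$$
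On the circle, expansion about $\lambda_*$ gives
$$\big|e_o^{\mathsf T}(z-A)^{-1}x\big|=\Big|(z-A)^{-1}_{oo}\sum_i\frac{A_{oi}x_i}{z-\lambda_i}\Big|\le\Gamma^C2^{-n}.$$
Since $\varrho^T\le2e\Gamma$, Cauchy's formula gives $|y(t)|\le\Gamma^C2^{-n}$ for $t<T$. By (2), $n\le C\log\Gamma$. Hence $N\le C\log^2\Gamma$. ∎

### E. One-Way Links without Failures

Without failures, reverse links are unnecessary. In a directed network, $A_{uv}$ may be nonzero only if $u=v$ or there is a link from $v$ to $u$. Conditioning is defined by (2) on all of $V$.

**Theorem 4 (Directed Networks).** *If each of the $N$ agents of a directed network with self-loops has a path to a probe, then some complex weights are $N^{O(1)}$-conditioned without failures.*

**Proof.** Choose a spanning forest directed toward the probes, and treat each tree separately. Let $\varphi$ be the golden ratio and $q=e^{2\pi\mathrm i\varphi}$. Then $|1-q^j|\ge1/j$ for $j\ge1$. Lubinsky's theorem for irrationals with bounded partial quotients [15] gives
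$$N^{-C}\le\prod_{j=1}^n|1-q^j|\le N^C\qquad(n\le N).$$

Number the agents $v=1,\dots,N$. Give tree links weight one and other links weight zero, and set
$$A_{vv}=z_v=q^{\operatorname{depth}(v)}e^{2\pi\mathrm iv/N^{10}}.$$
These eigenvalues lie on the unit circle and are at least $4N^{-10}$ apart.

Normalize the right and left eigenvectors for $z_v$ to equal one at $v$. They are supported on the ancestors and the descendants of $v$, respectively, so they form dual bases. An entry at distance $n$ from $v$ is $\prod_w(z_v-z_w)^{-1}$, over the $n$ nodes after $v$ on the connecting path. Its modulus is within a factor two of $\prod_{j\le n}|1-q^j|^{-1}$.

Thus the eigenvector matrix and its inverse have norm at most $N^C$, and each right eigenvector has an entry of modulus at least $N^{-C}$ at its probe. For $T=N^{11}$, the Gram matrix of the sequences $(z_v^t)_{t<T}$ has diagonal entries $T$ and off-diagonal entries of modulus at most $N^{10}/2$. Its least eigenvalue is therefore at least $T/2$. Both bounds in (2) follow. ∎

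## V. Conclusions

With two-way links, self-loops, and complex states, structural robustness can always be realized numerically. One weight matrix handles every probe position and every known failure set, with a polynomial horizon and error amplification $N^{O(k+1)}$. In the worst case, the logarithm of the best achievable conditioning lies between $\Omega(k)$ and $O((k+1)\log N)$. The exponents obtained here are large, so the result establishes how conditioning scales and does not supply practical constants.

Two questions remain open: whether the factor $\log N$ per failure can be removed, and whether a comparable guarantee under failures holds for one-way links with rooted $(k+1)$-connectivity.

## References

[1] S. Kruzick, S. Pequito, S. Kar, J. M. F. Moura, and A. P. Aguiar, "Structurally observable distributed networks of agents under cost and robustness constraints," arXiv:1702.02597, 2017.

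[2] S. Sundaram and C. N. Hadjicostis, "Structural controllability and observability of linear systems over finite fields with applications to multi-agent systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[3] J. Sun and A. E. Motter, "Controllability transition and nonlocality in network control," *Phys. Rev. Lett.*, vol. 110, 208701, 2013.

[4] F. Pasqualetti, S. Zampieri, and F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

[5] A. Olshevsky, "Eigenvalue clustering, control energy, and logarithmic capacity," arXiv:1511.00205, 2015.

[6] S. Zhao and F. Pasqualetti, "Networks with diagonal controllability Gramian: Analysis, graphical conditions, and design algorithms," *Automatica*, vol. 102, 2019.

[7] C. O. Becker, S. Pequito, G. J. Pappas, and V. M. Preciado, "Network design for controllability metrics," arXiv:1902.04195, 2019.

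[8] A. L. Duarte, "Construction of acyclic matrices from spectral data," *Linear Algebra Appl.*, vol. 113, 1989.

[9] K. Hassani Monfared and B. L. Shader, "The nowhere-zero eigenbasis problem for a graph," *Linear Algebra Appl.*, vol. 505, 2016.

[10] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.*, vol. 26, 1983.

[11] E. Kosinas, "Connectivity queries under vertex failures: Not optimal, but practical," in *Proc. European Symposium on Algorithms*, 2023.

[12] B. Simon, *Trace Ideals and Their Applications*, 2nd ed. American Mathematical Society, 2005.

[13] M. Aizenman and S. Molchanov, "Localization at large disorder and at extreme energies: An elementary derivation," *Commun. Math. Phys.*, vol. 157, 1993.

[14] J. von Below, "A characteristic equation associated to an eigenvalue problem on $c^2$-networks," *Linear Algebra Appl.*, vol. 71, 1985.

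[15] D. S. Lubinsky, "The size of $(q;q)_n$ for $q$ on the unit circle," *J. Number Theory*, vol. 76, 1999.
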